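\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dirac}[1]{\mathbf{1}_{#1}}
\newcommand{\tr}[1]{\xrightarrow{#1}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\go}{\mathsf{go}}

\title{Approximate Minimisation of Probabilistic Automata:\\ a Threshold at Error $1/k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\epsilon$-bisimulation distance between Probabilistic Automata (PAs) is computable in polynomial time. We determine how well it can be used to make a PA smaller. If a PA with $n$ states is within distance $\epsilon$ of some PA with $k$ states, a randomised polynomial algorithm finds a PA with at most $k$ states within distance $6k\epsilon$.

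Slightly above $\epsilon=1/k$, the trivial answers become almost optimal. For every fixed $\delta\in(0,\frac12)$, and with the set of actions part of the input, it is NP-hard to distinguish two cases. In the first, a perturbation of size $k^{-1+\delta}$ leaves at most $k\le n^\delta$ bisimilarity classes. In the second, every PA with at most $n^{1-\delta}$ states, whether or not it is a quotient of the input, is at distance more than $\frac12-\delta$. In both cases a single state achieves distance $\frac12$.

The same hardness holds for Markov chains with two labels, with $\frac12-\delta$ replaced by a positive constant depending on $\delta$. For PAs under the undiscounted Kantorovich distance, we obtain the same gap in size with errors $\delta$ and $\frac12-\delta$.
\end{abstract}

\section{Introduction}

A main use of bisimulation is to replace a large system by a small equivalent one. For probabilistic systems this is fragile. Probabilities are measured or estimated, and an arbitrarily small error can destroy all the equivalences between states. Behavioural distances were introduced to tolerate such errors. Among them, the distance $d$ induced by $\epsilon$-bisimulation~\cite{DLT08} seems particularly well suited to minimisation. It needs no discount, a perturbation of size $\epsilon$ moves a system by at most $\epsilon$, and Tracol, Desharnais and Zhioua~\cite{TDZ11} showed that it is computable in polynomial time on all finite Probabilistic Automata (PAs). Its theory has been developed further in~\cite{SBKPQ24,DS25}.

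Thus we can \emph{check} efficiently that a small PA is close to a large one. This paper asks whether we can \emph{find} it. Suppose that a PA with $n$ states is within distance $\epsilon$ of an unknown PA with $k$ states. An optimal answer is not required: an automaton with $k^{10}$ states at distance $\sqrt\epsilon$ would already be valuable when $n$ is huge.

Earlier hardness results concern optimal answers, and leave this possibility open. Even-Dar and Mansour~\cite{EM03} proved that finding a minimal $\epsilon$-equivalent Markov decision process is NP-hard, and gave a bicriteria approximation algorithm. Bacci et al.~\cite{BBLM17} proved NP-hardness of finding the closest Markov chain of a given size in the Kantorovich distance. Closest to our question, Kiefer and Tang~\cite{KT21} proved that it is NP-complete to decide whether a small perturbation of a labelled Markov chain has a quotient of a given size. They proposed algorithms whose error is controlled and whose outputs are small in experiments.

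We show that the answer changes abruptly around $\epsilon=1/k$. A randomised polynomial algorithm always achieves $k$ states and distance $6k\epsilon$ (Theorem~\ref{t:algo}). On the other hand, for any fixed $\delta\in(0,\frac12)$, the promise of $k\le n^\delta$ states and error $k^{-1+\delta}$ does not allow one to find $n^{1-\delta}$ states at distance $\frac12-\delta$, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{t:main}). On these instances the input itself has $n$ states, and one state suffices for distance $\frac12$, so both bounds are essentially the strongest possible. The instances have polynomially many actions. For Markov chains with two labels we prove the same result with a positive constant, depending on $\delta$, in place of $\frac12-\delta$ (Theorem~\ref{t:chain}). Hence, already for such chains, the exponent of $k$ in $6k\epsilon$ is optimal, and no polynomial increase in size buys an error that tends to $0$ with $\epsilon$ independently of $k$. The construction also gives a constant-error version for PAs under the undiscounted Kantorovich distance (Theorem~\ref{t:kant}).

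Two difficulties have to be overcome. First, the lower bound must hold against \emph{all} PAs. These can be exponentially smaller than any quotient of the input (Example~\ref{e:quot}), so hardness of choosing a partition says nothing about them. Second, $d$ is computable and satisfies the triangle inequality. Any single layer of states can therefore be clustered within a factor $2$ of the optimal error. A larger gap has to come from errors that add up over time for every small automaton in one case, and never add up for a suitable automaton in the other. We obtain this behaviour from a counter that measures a run of correct guesses.

Our reduction starts from graph colouring, a classical source of hardness for incompletely specified machines~\cite{Pfl73}; see also~\cite{PW93} for inapproximability in that setting. Here the input is completely specified. The idea of following one candidate until it fails, and then restarting, comes from work on co-B\"uchi automata~\cite{KS15,AE25}.

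\section{Probabilistic Automata and their Approximants}

A \emph{sub-distribution} on a finite set is a non-negative function of total mass $|\mu|\le1$, possibly $0$. We write $\dirac{s}$ for the Dirac distribution on $s$, and $[r]=\{1,\dots,r\}$.

\begin{definition}[PA~\cite{SL94,TDZ11}]
A PA consists of a finite set of states, an initial state, a finite set of actions, and finitely many transitions $s\tr a\mu$, where $\mu$ is a sub-distribution on the states. It is \emph{deterministic} if each state has at most one transition for each action. A \emph{labelled Markov chain} is a PA in which each state $s$ has exactly two transitions: $s\tr\go\mu$ with $|\mu|=1$, and $s\tr b\dirac s$, where $b\neq\go$ is the \emph{label} of $s$.
\end{definition}

Inputs to algorithms are given explicitly, with rational probabilities.

\begin{definition}[The distance $d$~\cite{DLT08,TDZ11}]
A symmetric relation $R$ on states is an \emph{$\epsilon$-bisimulation} if, whenever $sRu$, each transition $s\tr a\mu$ is \emph{matched} by a transition $u\tr a\nu$, in the sense that
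\[
\mu(E)\le\nu(R(E))+\epsilon\qquad\text{for every set of states }E.
\]
Here $R(E)$ is the image of $E$ under $R$. The largest $\epsilon$-bisimulation is written $\sim_\epsilon$, and $d(s,u)=\inf\{\epsilon\ge0\mid s\sim_\epsilon u\}$. For two PAs, $d(\cM,\cN)$ is the distance between their initial states in the disjoint union $\cM\uplus\cN$.
\end{definition}

Since our PAs are finite, $d(s,u)\le\epsilon$ if and only if $s\sim_\epsilon u$. Related states enable the same actions. Composing relations shows that $s\sim_\epsilon s'\sim_{\epsilon'}s''$ implies $s\sim_{\epsilon+\epsilon'}s''$. For rational $\epsilon$, the relation $\sim_\epsilon$ is computable in polynomial time~\cite{TDZ11}.

One way to have a small approximant is to be a noisy copy of a system with a small quotient. For Markov chains, and up to a factor $2$ in the norm, the next notion is that of~\cite{KT21}.

\begin{definition}[Lumpability]
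A PA $\cM$ is \emph{$(k,\epsilon)$-lumpable} if one can replace each transition $s\tr a\mu$ by a transition $s\tr a\mu'$, with $|\mu(E)-\mu'(E)|\le\epsilon$ for all $E$, so that the resulting PA has at most $k$ classes for $\sim_0$.
\end{definition}

The quotient of the perturbed PA then has at most $k$ states and is within distance $\epsilon$ of $\cM$. General approximants can be much smaller than those obtained in this way.

\begin{example}\label{e:quot}
Take a state $\bot$ without transitions, and states $o_0,\dots,o_T$ with $o_i\tr\out\frac iT\dirac\bot$. For $0\le i<T$ and $y\in\{0,1\}^m$, add a state $(i,y)$ from which action $c\in[m]$ leads to $o_{i+y_c}$. The initial state has a separate action leading to each $(i,y)$. Replacing every $y$ by $0^m$ gives a PA with $2T+3$ states within distance $1/T$.

However, the PA is not $(2^m-1,\epsilon)$-lumpable for any $\epsilon<\frac12$. For each $i$, two states $(i,y)$ and $(i,y')$ would become bisimilar. An action $c$ with $y_c\ne y'_c$ would then give mass above $\frac12$ to the classes of both $o_i$ and $o_{i+1}$, so these classes would coincide. Thus $o_0$ and $o_T$ would become bisimilar, which requires $\epsilon\ge\frac12$.
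\end{example}

\begin{example}\label{e:one}
Suppose that every state of $\cM$ enables every action. Let $\cN$ have one state $u$, with $u\tr a\frac12\dirac u$ for each action $a$. Relating $u$ to all states of $\cM$ gives a $\frac12$-bisimulation, so $d(\cM,\cN)\le\frac12$.
\end{example}

\section{Computing an Approximant}

Algorithm $\mathcal A$ of Fig.~\ref{f:algo} selects well separated states, as in clustering~\cite{Gon85}, and redirects transitions to them. An approximant may ignore states that are entered with small probability, and we must avoid selecting those. We do so by sampling, a device also used for clustering with outliers~\cite{DYW19}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm $\mathcal A$}\\
\textbf{Input:} a PA $\cM$ with initial state $s_0$, an integer $k\ge1$, a rational $\epsilon\ge0$.\\
\textbf{Output:} a PA $\cW$ with at most $k$ states, or failure.\\
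\textbf{Method:}
\begin{enumerate}
\item Compute $\sim_{2\epsilon}$ on $\cM$ and let $W=\{s_0\}$. Throughout, $X$ denotes the set of states that are $2\epsilon$-bisimilar to no member of $W$.
\item While some transition $w\tr a\mu$ with $w\in W$ has $\mu(X)>2k\epsilon$: fail if $|W|=k$; otherwise draw a state from $\mu$ conditioned on $X$, and add it to $W$.
\item For $s\notin X$, choose $\rho(s)\in W$ with $\rho(s)\sim_{2\epsilon}s$, taking $\rho(w)=w$ for $w\in W$. For $s\in X$, let $\rho(s)=s_0$.
\item Return the PA $\cW$ on $W$ with initial state $s_0$ and a transition $w\tr a\mu\circ\rho^{-1}$ for each transition $w\tr a\mu$ of $\cM$ with $w\in W$.
\end{enumerate}
\end{minipage}}
\caption{Computation of an approximant with at most $k$ states.}
\label{f:algo}
\end{figure}

\begin{theorem}\label{t:algo}
Algorithm $\mathcal A$ runs in randomised polynomial time. If some PA with at most $k$ states is within distance $\epsilon$ of $\cM$, then with probability at least $\frac12$ it returns a PA $\cW$ with at most $k$ states and $d(\cM,\cW)\le6k\epsilon$. If $\cM$ is deterministic, or a labelled Markov chain, then so is $\cW$.
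\end{theorem}

\begin{proof}
Each iteration adds a new state of $\cM$ to $W$, so there are polynomially many steps. The last claim is clear from step 4. Let $\cN$ have at most $k$ states, with $d(\cM,\cN)\le\epsilon$. Call a state of $\cM$ \emph{good} if it is $\epsilon$-bisimilar to a state of $\cN$, and \emph{bad} otherwise. The state $s_0$ is good. Taking for $E$ the set of bad states, we see that every transition from a good state gives mass at most $\epsilon$ to the bad states.

\emph{The sampling.} Suppose that all members of $W$ are good. No two of them are $2\epsilon$-bisimilar, so they are $\epsilon$-bisimilar to distinct states of $\cN$. If $|W|=k$, these are all the states of $\cN$. Then $X$ contains only bad states, and the loop stops without failure. If another state is drawn, it is bad with probability at most $1/(2k)$. There are at most $k-1$ draws. So, with probability at least $\frac12+\frac1{2k}$, the algorithm ends with all members of $W$ good. The margin $\frac1{2k}$ allows the draws to be implemented with polynomially many fair bits. We assume this outcome from now on.

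\emph{Components.} Consider the connected components of the graph $\sim_{4\epsilon}$ on the states of $\cN$, and write $\kappa(u)$ for the component of $u$. For a good state $s$, all states $u$ of $\cN$ with $s\sim_\epsilon u$ lie in one component, which we call $\kappa(s)$. For a set $F$ of components, put $\mu[F]=\mu(\kappa^{-1}(F))$.

Let $s,s'$ be good, with $\kappa(s)=\kappa(s')$. We claim that for each $s\tr a\mu$ there is $s'\tr a\mu'$ with
\begin{equation}\label{eq:chain}
\mu[F]\le\mu'[F]+(4k-2)\epsilon\qquad\text{for all }F.
\end{equation}
Indeed, there is a chain $s\sim_\epsilon u_1\sim_{4\epsilon}\dots\sim_{4\epsilon}u_l\sim_\epsilon s'$ through $l\le k$ states of $\cN$. The relation $\sim_\epsilon$ between $\cM$ and $\cN$ preserves $\kappa$, and so does $\sim_{4\epsilon}$ inside $\cN$. Matching the transition along the chain, and applying each matching inequality to $\kappa^{-1}(F)$ in the automaton concerned, gives~\eqref{eq:chain}.

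If $s$ is good and $s\notin X$, then $u\sim_\epsilon s\sim_{2\epsilon}\rho(s)\sim_\epsilon u'$ for some states $u,u'$ of $\cN$. Hence $\kappa(\rho(s))=\kappa(s)$. For every transition $w\tr a\mu$ of $\cM$ with $w\in W$, it follows that
\begin{equation}\label{eq:round}
\bigl|(\mu\circ\rho^{-1})[F]-\mu[F]\bigr|\le(2k+1)\epsilon\qquad\text{for all }F.
\end{equation}

\emph{The bisimulation.} Let $R$ relate, symmetrically, a good state $s$ of $\cM$ and a state $w$ of $\cW$ when $\kappa(s)=\kappa(w)$. It relates the initial states. Let $sRw$ and $s\tr a\mu$, and choose $w\tr a\mu'$ in $\cM$ by~\eqref{eq:chain}. Given a set $E$ of states of $\cM$, let $F$ be the set of components of its good members. Then
\[
\mu(E)\le\mu[F]+\epsilon\le(\mu'\circ\rho^{-1})[F]+6k\epsilon=(\mu'\circ\rho^{-1})(R(E))+6k\epsilon.
\]
Conversely, let $w\tr a\mu'\circ\rho^{-1}$ in $\cW$, and choose $s\tr a\mu$ by~\eqref{eq:chain} with the roles exchanged. For $E\subseteq W$ and $F=\kappa(E)$, inequalities~\eqref{eq:round} and~\eqref{eq:chain} give
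\[
(\mu'\circ\rho^{-1})(E)\le\mu'[F]+(2k+1)\epsilon\le\mu[F]+6k\epsilon=\mu(R(E))+6k\epsilon.
\]
So $R$ is a $6k\epsilon$-bisimulation.
\end{proof}

The factor $k$ comes from chaining close states. Such a linear loss is familiar for merging along the transitive closure of $\sim_\epsilon$~\cite{KT21}. We now show that essentially the same loss applies to every efficient method.

\section{Hardness of Approximate Minimisation}

\begin{theorem}\label{t:main}
Fix $\delta\in(0,\frac12)$. The following promise problem is NP-hard.\\
\textbf{Input:} a deterministic PA $\cM$ with $n$ states, each enabling every action, an integer $k\le n^\delta$, and a rational $\epsilon\le k^{-1+\delta}$. The set of actions is part of the input.\\
\textbf{Question:} which of the following holds?
\begin{itemize}
\item[(Y)] $\cM$ is $(k,\epsilon)$-lumpable.
\item[(N)] Every PA $\cN$ with at most $n^{1-\delta}$ states has $d(\cM,\cN)>\frac12-\delta$.
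\end{itemize}
\end{theorem}

\begin{theorem}\label{t:chain}
For every $\delta\in(0,\frac12)$ there is a rational $\gamma>0$ such that the same problem, with $\gamma$ in place of $\frac12-\delta$, is NP-hard when $\cM$ is instead a labelled Markov chain with two labels and two $\go$-successors per state.
\end{theorem}

In both reductions $k$ can be made larger than any prescribed constant. This gives the following consequence.

\begin{corollary}\label{c:no}
Fix $\alpha>0$, $K\ge1$, and a function $f$ with $f(\epsilon)\to0$ as $\epsilon\to0$. Suppose that a polynomial algorithm, given $k$, $\epsilon$ and a $(k,\epsilon)$-lumpable Markov chain with two labels and $n$ states, returns a PA with at most $\max(k^K,n^{1-\alpha})$ states within distance $f(\epsilon)+Kk^{1-\alpha}\epsilon$. Then $\mathrm P=\mathrm{NP}$. If the algorithm is randomised and succeeds with probability at least $\frac12$, then $\mathrm{RP}=\mathrm{NP}$.
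\end{corollary}

\begin{proof}
Use Theorem~\ref{t:chain} with $\delta<\min(\alpha,\frac1{K+1})$. In case (Y), for large $k$, the output has at most $n^{1-\delta}$ states and is within distance $\gamma$. In case (N) there is no such PA. So it suffices to run the algorithm for its allotted time and check these two properties, which takes polynomial time.
\end{proof}

\subsection{The graph problem}

Fix an integer $h\ge2$, which will depend only on $\delta$, and put
\[
r=h^3,\qquad C=[r]^{h^2},\qquad m=|C|.
\]
We call the elements of $[r]$ \emph{slots} and those of $C$ \emph{cells}. For a slot $j$, let $C_j$ be the set of cells having $j$ among their coordinates. A single slot covers few cells, but a fraction $1/h$ of the slots covers nearly all of them:
\begin{equation}\label{eq:cells}
|C_j|\le\frac mh,\qquad\qquad\Bigl|C\setminus\bigcup_{j\in J}C_j\Bigr|\le\frac mh\quad\text{if }|J|\ge\frac rh.
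\end{equation}
Indeed, the two quantities are at most $h^2m/r$ and $(1-1/h)^{h^2}m$ respectively.

We use the gap form of Zuckerman's theorem~\cite{Zuc07}, which derandomises a result of Feige and Kilian~\cite{FK98}: for every $\eta>0$, it is NP-hard to distinguish graphs on $p_0$ vertices with chromatic number at most $p_0^\eta$ from those with chromatic number at least $p_0^{1-\eta}$.

\begin{lemma}\label{l:graph}
Consider graphs $G$ that contain an $r$-clique and whose vertex set $V$ has size $p$, a power of two larger than any prescribed constant. It is NP-hard to distinguish the following cases.
\begin{itemize}
\item[(a)] $G$ has a proper colouring with at most $p^{1/m}$ colours.
\item[(b)] There is $V'\subseteq V$ with $|V'|\ge p^{1-1/m}$ such that every subset of $V'$ with at least $p^{1/m}$ vertices contains an $(r+1)$-clique.
\end{itemize}
\end{lemma}

\begin{proof}
Take an instance of Zuckerman's problem with $\eta=1/(2mr)$. We may assume that $p_0$ is large. Add a disjoint $r$-clique and isolated vertices, so that the number $p$ of vertices is a power of two with $p_0\le p\le4p_0$. A small chromatic number gives (a).

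Suppose that the chromatic number of the original graph is large. Remove from it independent sets of size at least $2p_0^\eta$ for as long as possible. At most $p_0^{1-\eta}/2$ sets are removed. The remaining set $V'$ thus has chromatic number, and hence size, at least $p_0^{1-\eta}/2\ge p^{1-1/m}$. It has no independent set of size $i=\lceil2p_0^\eta\rceil$. By the Erd\H os--Szekeres bound on Ramsey numbers~\cite{ES35}, any $\binom{r+i-1}{r}$ of its vertices contain an $(r+1)$-clique. Finally, $\binom{r+i-1}r\le i^r\le3^rp_0^{1/(2m)}\le p^{1/m}$.
\end{proof}

From now on $G$ is such a graph, with $p\ge\max(rm,\,(h+1)^{r+1},\,m\log_2p)$. All sizes will be expressed in terms of the integer
\[
B=p^{m/h}.
\]
Since $m/h\ge r^3$, we have $B\ge p^{12r}$.

\subsection{The automaton}

Let $\mathcal Q$ be the set of ordered $r$-cliques $Q=(Q_1,\dots,Q_r)$ of $G$. There are two kinds of \emph{letters}.
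\begin{itemize}
\item A \emph{table} is a function $y:C\to V$. There are $p^m=B^h$ tables.
\item A \emph{query} is a triple $(j,c,Q')$ with $j\in[r]$, $c\in C_j$ and $Q'\in\mathcal Q$. There are at most $p^{r+1}$ queries.
\end{itemize}
Tables and queries alternate. A query extracts the vertex $y(c)$ from the last table and names a clique. The slot of the \emph{next} query is a guess at the position of that vertex in that clique. A counter records the length of the current run of correct guesses.

\begin{definition}[The machine]
Let $T\ge1$. An \emph{idle state} is a tuple $s=(x,e,v,Q)$ in $\{0,\dots,T\}\times V^2\times V\times\mathcal Q$. A \emph{loaded state} is a pair $(s,y)$ of an idle state and a table. In both cases $x$ is the \emph{counter}. Idle states \emph{expect} tables, and $s\cdot y=(s,y)$. Loaded states expect queries, and
\[
\bigl((x,e,v,Q),y\bigr)\cdot(j,c,Q')=
\begin{cases}
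\bigl(\min(x+1,T),\ e,\ y(c),\ Q'\bigr)&\text{if }v=Q_j,\\
\bigl(0,\ (v,Q_j),\ y(c),\ Q'\bigr)&\text{otherwise.}
\end{cases}
\]
An unexpected letter leaves the state unchanged. The initial state $s_0$ is any idle state with $x=0$ and with $v$ not in $Q$.
\end{definition}

The pair $e$ records the last wrong guess. It has no influence on the counter, and serves only to make the small approximant a quotient.

\begin{definition}[The PA $\cM_{G,T}$]
The states are those of the machine, together with a sink $\bot$ that has a Dirac self-loop for every action. The actions are the letters and $\out$. A machine state $s$ with counter $x$ has the transitions $s\tr a\dirac{s\cdot a}$ for each letter $a$, and $s\tr\out\frac xT\dirac\bot$.
\end{definition}

There are at most $(T+1)p^{r+3}$ idle states, so the number $n$ of states of $\cM_{G,T}$ satisfies
\begin{equation}\label{eq:size}
B^h\le n\le TB^{h+1}.
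\end{equation}

\subsection{A colouring gives a small quotient}

If we know the colour of $v$, then at most one slot can be a correct guess. It is enough to store exactly the part of the next table that belongs to this slot, and to keep only colours elsewhere. We lose the next vertex only when another slot is used, and then the counter is certainly reset. So at most the first guess of a run goes unchecked.

Formally, assume (a) and let $\chi$ be the colouring. For an idle state $s=(x,e,v,Q)$, put
\[
z=\begin{cases}\min(x+1,T)&\text{if the two vertices of $e$ have the same colour,}\\ x&\text{otherwise.}\end{cases}
\]
Since $Q$ is a clique, at most one slot $g$ has $\chi(Q_g)=\chi(v)$. If there is none, put $g=1$. Let $\hat v=v$ if $z>0$, and let $\hat v$ be a blank symbol otherwise. The \emph{summaries} of idle and loaded states are
\[
\sigma(s)=(z,\,Q,\,\chi(v),\,\hat v),\qquad\qquad\sigma(s,y)=\bigl(\sigma(s),\ \chi\circ y,\ y|_{C_g}\bigr).
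\]
Note that $\sigma(s)$ determines $g$.

\begin{lemma}\label{l:yes}
In case (a), the summary of a state and a letter determine the summary of the next state. Moreover, $\cM_{G,T}$ is $(TB^2,1/T)$-lumpable.
\end{lemma}

\begin{proof}
The first claim is clear for tables and for unexpected letters. Consider a query $(j,c,Q')$ at $(s,y)$, where $s=(x,e,v,Q)$, and let $z'$ be the value of $z$ in the next state. The summary tells which of the following two cases holds.

If $\chi(Q_j)\ne\chi(v)$, the counter is reset and the new pair has two colours. So $z'=0$, and the new summary is $(0,Q',\chi(y(c)),\text{blank})$. This is determined by $\chi\circ y$ and the query.

If $\chi(Q_j)=\chi(v)$, then $j=g$, so $y(c)$ is part of the summary. It remains to find $z'$. By the definitions, $z'=\min(z+1,T)$ if $v=Q_j$, and $z'=1$ otherwise. When $z>0$, the summary contains $v$ and decides between the two. When $z=0$, both values are $1$.

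Now replace the probability $x/T$ of each $\out$-transition of a machine state by $z/T$. This changes it by at most $1/T$. Equality of summaries, with $\bot$ in its own class, becomes an exact bisimulation. There are at most $(T+1)p^{r+1}$ summaries of idle states. There are at most $p$ possibilities for $\chi\circ y$, and by~\eqref{eq:cells} at most $B$ for $y|_{C_g}$. The number of classes is thus at most $(T+1)p^{r+1}(1+pB)+1\le TB^2$.
\end{proof}

\subsection{In case (b) there is no small approximant}

In this subsection we assume (b). A small automaton must then confuse $r$ histories, in each of which a different slot is the correct guess. It cannot store the next table for all these slots, and this lets us recreate the same situation with the counter one unit higher.

Given a set $Z$ of tables, call a slot $j$ \emph{rich} for $Z$ if, for some $c\in C_j$, the set $\{y(c)\mid y\in Z\}$ contains an $(r+1)$-clique. Otherwise call it \emph{poor}.

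\begin{lemma}\label{l:rich}
If the tables with values in $V'$ are divided into at most $pB^{h-2}$ classes, then some class has fewer than $r/h$ poor slots.
\end{lemma}

\begin{proof}
There are at least $p^{m-1}=B^h/p$ such tables, so some class $Z$ has $|Z|\ge B^2/p^2>pB$. On a cell of a poor slot, the tables of $Z$ take fewer than $p^{1/m}$ values, by (b). If at least $r/h$ slots were poor, then by~\eqref{eq:cells} this would apply to all but at most $m/h$ cells. We would get $|Z|\le p\cdot p^{m/h}=pB$, a contradiction.
\end{proof}

\begin{definition}[Fans]
For $0\le\tau\le T$, a \emph{fan of height $\tau$} is a tuple $(s_*;s_1,\dots,s_r)$ of idle states of the form
\[
s_*=(0,e_*,v_*,Q)\ \text{ with $v_*$ not in $Q$},\qquad s_j=(\tau,e_j,Q_j,Q)\ \text{ for }j\in[r].
\]
The fan of height $-1$ consists of $r+1$ copies of the initial state.
\end{definition}

\begin{lemma}\label{l:fan}
Let $(s_*;s_1,\dots,s_r)$ be a fan of height $\tau<T$, and let $j$ be rich for $Z$. There are $y_*,y_1,\dots,y_r\in Z$ and a query $q$ such that
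\[
(s_*\cdot y_*\cdot q\,;\ s_j\cdot y_1\cdot q,\ \dots,\ s_j\cdot y_r\cdot q)
\]
is a fan of height $\tau+1$.
\end{lemma}

\begin{proof}
Choose $c\in C_j$ and tables $y_*,y_1,\dots,y_r\in Z$ whose values at $c$ form an $(r+1)$-clique. Let $Q'=(y_1(c),\dots,y_r(c))$ and $q=(j,c,Q')$. From $s_*$ the guess $j$ is wrong, so the counter becomes $0$, and the new vertex $y_*(c)$ is not in $Q'$. From $s_j$ the guess is correct if $\tau\ge0$ and wrong if $\tau=-1$. In both cases the counter becomes $\tau+1$, and with table $y_i$ the new vertex is $Q'_i$.
\end{proof}

An approximant may randomise, and may have several transitions with the same action. Two histories related to one of its states therefore need not stay together. We only need a fraction of them to do so.

\begin{definition}[Coherence]
Let $0<\beta\le1$. A relation between machine states and a set $U$ is \emph{$\beta$-coherent} if the following holds. Let $J\subseteq[r]$, and let $s_*$ and $(s_j)_{j\in J}$ be states that are related to the same $u\in U$ and all expect the letter $a$. Then some $u'\in U$ is related to $s_*\cdot a$, and to $s_j\cdot a$ for at least $\beta|J|$ indices $j\in J$.
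\end{definition}

\begin{lemma}\label{l:no}
Let $|U|\le B^{h-2}$ and $\beta^2\ge1/h$. If a $\beta$-coherent relation relates $s_0$ to an element of $U$, then it relates some element of $U$ to two idle states with counters $0$ and $T$.
\end{lemma}

\begin{proof}
We show by induction on $\tau=-1,\dots,T$ that there are a fan $(s_*;s_1,\dots,s_r)$ of height $\tau$ and an element $u$ related to $s_*$, and to $s_j$ for at least $\beta r$ slots $j$. The case $\tau=-1$ is the hypothesis, and the case $\tau=T$ proves the lemma.

Suppose that the claim holds for some $\tau<T$. For each table $y$ with values in $V'$, coherence gives $u_y\in U$ and a set $J_y$ of at least $\beta^2r\ge r/h$ slots such that $u_y$ is related to $s_*\cdot y$ and to all $s_j\cdot y$ with $j\in J_y$. Classify the tables by the pair $(u_y,J_y)$. There are at most $2^r|U|\le pB^{h-2}$ classes. Let $Z$ be the class given by Lemma~\ref{l:rich}, and let $(u',J')$ be its pair.

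Since $|J'|\ge r/h$, some $j\in J'$ is rich for $Z$. Take $y_*,y_1,\dots,y_r$ and $q$ from Lemma~\ref{l:fan}. The element $u'$ is related to $s_*\cdot y_*$ and to \emph{all} the $r$ states $s_j\cdot y_i$. Coherence for the letter $q$ now gives the claim for $\tau+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Choose
\begin{equation}\label{eq:param}
\ell=\lceil2/\delta\rceil,\qquad h=\lceil(\ell+3)/\delta\rceil,\qquad T=B^\ell,\qquad k=TB^2,\qquad\epsilon=1/T.
\end{equation}
As $h$ and $\ell$ are constants, $\cM=\cM_{G,T}$ can be built in polynomial time. From $\delta\ell\ge2$ we get $\epsilon\le k^{-1+\delta}$. From $\delta h\ge\ell+3$ and~\eqref{eq:size} we get
\[
k=B^{\ell+2}\le n^\delta,\qquad\qquad n^{1-\delta}\le B^{(\ell+h+1)(1-\delta)}\le B^{h-2}.
\]
Case (a) gives (Y), by Lemma~\ref{l:yes}.

In case (b), put $\theta=\frac12-\delta$, and suppose that $d(\cM,\cN)\le\theta$ for a PA $\cN$ whose state set $U$ has at most $B^{h-2}$ elements. For a state $s$ of $\cM$, let $U(s)=\{u\in U\mid s\sim_\theta u\}$. We check that $\sim_\theta$ is $2\delta$-coherent.

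Let $s_*$ and $(s_j)_{j\in J}$ be related to $u$, and let $a$ be a letter. Choose $u\tr a\nu$ matching $s_*\tr a\dirac{s_*\cdot a}$. Then $\nu(U(s_*\cdot a))\ge1-\theta$. This same transition of $u$ must be matched by the only $a$-transition of $s_j$, so $\nu(U\setminus U(s_j\cdot a))\le\theta$. Hence
\[
\nu\bigl(U(s_*\cdot a)\cap U(s_j\cdot a)\bigr)\ge1-2\theta=2\delta\qquad\text{for each }j\in J.
\]
Sum over $j$. Since $|\nu|\le1$, some $u'\in U(s_*\cdot a)$ belongs to $U(s_j\cdot a)$ for at least $2\delta|J|$ indices $j$, as required.

Since $h\ge2/\delta^2$, we have $(2\delta)^2\ge1/h$. By Lemma~\ref{l:no}, some state $u$ is $\theta$-bisimilar to states with counters $T$ and $0$. The former forces a transition $u\tr\out\nu$ with $|\nu|\ge1-\theta$. The latter forces $|\nu|\le\theta$. This contradicts $\theta<\frac12$, so (N) holds.
\end{proof}

\subsection{Markov chains with two labels}

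We now let the chain generate the letters itself, one bit at a time. The counter is visible only through the bias of the bits.

\begin{proof}[Proof of Theorem~\ref{t:chain}]
Keep the parameters~\eqref{eq:param}. Encode tables bijectively, entry after entry, by words of $m\log_2p$ bits. Encode queries by fixing a surjection onto them from the words of $(r+1)\log_2p$ bits.

The chain $\cC$ has states $(s,w,b)$. Here $s$ is a machine state, $w$ is a word shorter than the codes of the letters that $s$ expects, and $b\in\{0,1\}$ is the label. The initial state is $(s_0,\varnothing,0)$, where $\varnothing$ is the empty word. From $(s,w,b)$, the chain draws a bit $b'$, equal to $1$ with probability $\frac14+\frac x{2T}$, where $x$ is the counter of $s$. It moves to $(s\cdot a,\varnothing,b')$ if $wb'$ is a complete code of an expected letter $a$, and to $(s,wb',b')$ otherwise. The number of states lies between $B^h$ and $8Tp^{2r+4}B^h$. So~\eqref{eq:size} holds again, and with it the inequalities between $n$, $k$ and $\epsilon$ proved above.

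\emph{Case (a).} If $s$ is loaded, the summary of $(s,w,b)$ is $(\sigma(s),w,b)$. If $s$ is idle, it consists of $\sigma(s)$, $|w|$ and $b$, the bits of the unfinished entry, the colours of the finished entries, and the finished entries whose cells lie in $C_g$. By Lemma~\ref{l:yes}, a summary and the next bit determine the next summary. There are at most $8Tp^{2r+3}B\le TB^2$ summaries. Replacing $x$ by $z$ in the bias changes each distribution by at most $1/(2T)$, and makes equality of summaries a bisimulation. This proves (Y).

\emph{Case (b).} Let $\gamma=1/(4r+8)$, and suppose that $d(\cC,\cN)\le\gamma$ for a PA $\cN$ whose state set $U$ has at most $B^{h-2}$ elements. For a state $\omega$ of $\cC$, let $U(\omega)=\{u\in U\mid\omega\sim_\gamma u\}$.

Let $\omega_0,\dots,\omega_l$, with $l\le r$, be $\gamma$-bisimilar to the same $u\in U$. Fix a bit $b$, and let $\omega_i'$ be the successor of $\omega_i$ with label $b$. Choose $u\tr\go\nu$ matching the $\go$-transition of $\omega_0$, so that $\nu(U(\omega'_0))\ge\frac14-\gamma$. The states in $E_i=U(\omega'_0)\setminus U(\omega'_i)$ enable the action $b$, so they are related to neither successor of $\omega_i$. Since $\omega_i$ must match $\nu$, we get $\nu(E_i)\le\gamma$. As $\frac14-(r+1)\gamma>0$, some state of $\cN$ is related to all the $\omega'_i$.

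Repeating this along a code of a letter shows that the relation
\[
\{(s,u)\mid(s,\varnothing,b)\sim_\gamma u\text{ for some }b\}
\]
is $1$-coherent. By Lemma~\ref{l:no}, some $u\in U$ is $\gamma$-bisimilar to two states that draw the bit $1$ with probabilities $\frac34$ and $\frac14$. Let $E$ be the set of states of $\cN$ that enable the action $1$. The first state forces a transition $u\tr\go\nu$ with $\nu(E)\ge\frac34-\gamma$. The second forces $\nu(E)\le\frac14+\gamma$. This is impossible, so (N) holds with $\gamma$.
\end{proof}

\subsection{Comparison with the Kantorovich distance}

The most studied alternative to $d$ is the Kantorovich bisimilarity distance~\cite{DGJP04,DCPP06}, in which errors accumulate along paths. We consider its undiscounted form $d_K$, and show that the obstacle is present there too.

Complete every sub-distribution by placing its missing mass on a new point $\dagger$. Extend a function $D$ from pairs of states to $[0,1]$ by $D(\dagger,\dagger)=0$ and $D(s,\dagger)=D(\dagger,s)=1$. Let $K_D(\mu,\nu)$ be the least expected value of $D$ over the couplings of the completed distributions. Then $d_K$ is the least $D$ such that, for all $s,u$ and $a$,
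\[
D(s,u)\ge\min_{u\tr a\nu}K_D(\mu,\nu)\ \text{ if }s\tr a\mu,\qquad
D(s,u)\ge\min_{s\tr a\mu}K_D(\mu,\nu)\ \text{ if }u\tr a\nu,
\]
where an empty minimum is $1$.

\begin{theorem}\label{t:kant}
Fix $\delta\in(0,\frac12)$. Given a deterministic PA $\cM$ with $n$ states, whose set of actions is part of the input, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[(Y)] Some deterministic PA $\cN$ with at most $n^\delta$ states has $d_K(\cM,\cN)\le\delta$.
\item[(N)] Every PA $\cN$ with at most $n^{1-\delta}$ states has $d_K(\cM,\cN)>\frac12-\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\cM=\cM_{G,T}$, with $T=\lceil1/\delta\rceil$ and an integer $h>3(T+1)/(2\delta)$. Then $T\le B$ and $\delta h\ge4$, so~\eqref{eq:size} gives $TB^2\le n^\delta$ and $n^{1-\delta}\le B^{h-2}$.

In case (a), let $\cN$ be the quotient by summaries of the perturbed PA of Lemma~\ref{l:yes}. Let $D$ be $1/T$ between a machine state and its class, $0$ between the two sinks, and $1$ on all other pairs. It satisfies the defining inequalities, so $d_K(\cM,\cN)\le1/T\le\delta$.

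In case (b), suppose that $\cN$ has at most $B^{h-2}$ states and $d_K(\cM,\cN)\le\frac12-\delta$. Define the \emph{cost} of a tuple $(s_*;s_1,\dots,s_r)$ of machine states at a state $u$ of $\cN$ as
\[
d_K(s_*,u)+\frac1r\sum_{j=1}^rd_K(s_j,u).
\]
If the cost is less than $1$, then $u$ enables every action of $\cM$. For a letter $a$, a transition $u\tr a\nu$ and any machine state $s$, we have
\[
(1-|\nu|)+\sum_{u'}\nu(u')\,d_K(s\cdot a,u')\le d_K(s,u).
\]
Averaging gives the following property.
\begin{itemize}
\item[$(*)$] If a tuple has cost $\Phi<1$ at some state, then its image under any letter has cost at most $\Phi$ at some state.
\end{itemize}

Suppose that a fan of height $\tau<T$ has cost $\Phi<1-3/h$ at some state. For each table $y$ with values in $V'$, let $u_y$ be given by $(*)$. Classify $y$ by $u_y$ and by the $r+1$ integers $\lfloor h\,d_K(s\cdot y,u_y)\rfloor$, where $s$ runs through the fan. There are at most $(h+1)^{r+1}B^{h-2}\le pB^{h-2}$ classes. Let $Z$ be the class given by Lemma~\ref{l:rich}, let $u'$ be its state, and fix $y_0\in Z$.

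Among the rich slots, choose $j$ minimising $D_j=d_K(s_j\cdot y_0,u')$. Fewer than $r/h$ slots are poor, so $\frac1r\sum_iD_i\ge(1-\frac1h)D_j\ge D_j-\frac1h$. Take $y_*,y_1,\dots,y_r$ and $q$ from Lemma~\ref{l:fan}. Replacing $y_0$ by another table of $Z$ changes each distance by at most $1/h$. Hence the cost of $(s_*\cdot y_*;s_j\cdot y_1,\dots,s_j\cdot y_r)$ at $u'$ is at most
\[
d_K(s_*\cdot y_0,u')+D_j+\frac2h\le\Phi+\frac3h.
\]
Applying $(*)$ to $q$ gives a fan of height $\tau+1$ with cost at most $\Phi+3/h$ at some state.

The fan of height $-1$ has cost at most $1-2\delta$ at the initial state of $\cN$, and $3(T+1)/h<2\delta$. So we reach a fan of height $T$ with cost less than $1$ at some $u$. Take a transition $u\tr\out\nu$. Then $d_K(s_*,u)\ge|\nu|$ and $d_K(s_j,u)\ge1-|\nu|$ for all $j$. The cost is thus at least $1$, a contradiction.
\end{proof}

\section{Conclusion}

Unless $\mathrm{NP}=\mathrm{RP}$, efficient approximate minimisation under $d$ multiplies the error by a factor whose exponent in $k$ is exactly $1$. The factor $6k$ is achieved for all finite PAs without additional states. The factor $k^{1-\delta}$ is not achievable even with $n^{1-\delta}$ states, even for Markov chains with two labels, and even when the input is a perturbation of a chain with a small quotient. In particular, the small outputs observed in practice for perturbed chains~\cite{KT21} cannot be guaranteed in the worst case together with an error that tends to $0$ with $\epsilon$ alone.

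Three questions remain. Can the factor $O(k)$ be obtained deterministically? Can the constant $\gamma$ of Theorem~\ref{t:chain} be made independent of $\delta$? Does Theorem~\ref{t:kant} hold for Markov chains? Our encoding does not settle the last one, because the words that it exploits have very small probability.

\begin{thebibliography}{99}\small

\bibitem{AE25} B.~Abu Radi and R.~Ehlers (2025): \emph{Characterizing the polynomial-time minimizable $\omega$-automata}. arXiv:2504.20553.

\bibitem{BBLM17} G.~Bacci, G.~Bacci, K.~G.~Larsen and R.~Mardare (2017): \emph{On the metric-based approximate minimization of Markov chains}. In: ICALP 2017. Extended version arXiv:1806.00528.

\bibitem{DCPP06} Y.~Deng, T.~Chothia, C.~Palamidessi and J.~Pang (2006): \emph{Metrics for action-labelled quantitative transition systems}. ENTCS 153(2).

\bibitem{DGJP04} J.~Desharnais, V.~Gupta, R.~Jagadeesan and P.~Panangaden (2004): \emph{Metrics for labelled Markov processes}. Theoretical Computer Science 318(3).

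\bibitem{DLT08} J.~Desharnais, F.~Laviolette and M.~Tracol (2008): \emph{Approximate analysis of probabilistic processes: logic, simulation and games}. In: QEST 2008, pp.~264--273.

\bibitem{DS25} J.~Desharnais and A.~Sokolova (2025): \emph{$\varepsilon$-distance via L\'evy-Prokhorov lifting}. arXiv:2507.10732.

\bibitem{DYW19} H.~Ding, H.~Yu and Z.~Wang (2019): \emph{Greedy strategy works for $k$-center clustering with outliers and coreset construction}. In: ESA 2019.

\bibitem{ES35} P.~Erd\H os and G.~Szekeres (1935): \emph{A combinatorial problem in geometry}. Compositio Mathematica 2, pp.~463--470.

\bibitem{EM03} E.~Even-Dar and Y.~Mansour (2003): \emph{Approximate equivalence of Markov decision processes}. In: COLT 2003.

\bibitem{FK98} U.~Feige and J.~Kilian (1998): \emph{Zero knowledge and the chromatic number}. Journal of Computer and System Sciences 57(2).

\bibitem{Gon85} T.~F.~Gonzalez (1985): \emph{Clustering to minimize the maximum intercluster distance}. Theoretical Computer Science 38.

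\bibitem{KT21} S.~Kiefer and Q.~Tang (2021): \emph{Approximate bisimulation minimisation}. In: FSTTCS 2021. arXiv:2110.00326.

\bibitem{KS15} D.~Kuperberg and M.~Skrzypczak (2015): \emph{On determinisation of good-for-games automata}. In: ICALP 2015.

\bibitem{Pfl73} C.~P.~Pfleeger (1973): \emph{State reduction in incompletely specified finite-state machines}. IEEE Transactions on Computers C-22(12).

\bibitem{PW93} L.~Pitt and M.~K.~Warmuth (1993): \emph{The minimum consistent DFA problem cannot be approximated within any polynomial}. Journal of the ACM 40(1).

\bibitem{SL94} R.~Segala and N.~Lynch (1994): \emph{Probabilistic simulations for probabilistic processes}. In: CONCUR 1994, LNCS 836, pp.~481--496.

\bibitem{SBKPQ24} T.~Spork, C.~Baier, J.-P.~Katoen, J.~Piribauer and T.~Quatmann (2024): \emph{A spectrum of approximate probabilistic bisimulations}. In: CONCUR 2024. arXiv:2407.07584.

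\bibitem{TDZ11} M.~Tracol, J.~Desharnais and A.~Zhioua (2011): \emph{Computing distances between probabilistic automata}. In: QAPL 2011, EPTCS 57. arXiv:1107.1206.

\bibitem{Zuc07} D.~Zuckerman (2007): \emph{Linear degree extractors and the inapproximability of Max Clique and Chromatic Number}. Theory of Computing 3, pp.~103--128.

\end{thebibliography}

\end{document}
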